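# Team formation over sliding windows on an integer lattice: A tight 3/8 bound for feasible queries and memory independent of budget and window

Claude

*Autonomous unpublished manuscript*

**Abstract**

Team formation can be modelled as maximizing a monotone DR-submodular gain minus a non-negative linear cost under a knapsack constraint. Tan et al. (2026) state a streaming guarantee with gain coefficient $(3-\sqrt5)/2\approx0.382$ and ask about member turnover. We study turnover in which only the last $W$ arrivals are available and the gain can be evaluated only on currently feasible teams. A randomized algorithm with gain coefficient $3/8+\varepsilon$ must then store $\Omega(\varepsilon\min\{K,\sqrt W\})$ members, where $K$ is the budget. This holds with zero costs and teams of at most three members. Conversely, a deterministic algorithm attains the bicriteria ratio $(3/8-\varepsilon,1)$ with memory independent of $K$ and $W$. Its memory is logarithmic in the range of singleton gains and grows very rapidly with $1/\varepsilon$ and the maximum team size. If memory may also depend on $K$, the ratio $(2/5-\varepsilon,1)$ is attainable.

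**Keywords:** DR-submodular function; Integer lattice; Team formation; Sliding window; Knapsack constraint

## 1. Introduction

An organization that recruits from a long stream of candidates can keep only a short list of them. Candidates also leave, so the list must contain replacements. Under an exact budget, a replacement who needs slightly more resources may be useless. This paper determines how much is lost when turnover and an exact budget occur together.

Kazemi et al. (2021) and Nikolakaki et al. (2021) studied a submodular gain minus a linear cost under a cardinality constraint, and obtained the one-pass gain coefficient $(3-\sqrt5)/2$. Tan et al. (2026) state the same coefficient for a knapsack on the integer lattice, and list member turnover as future work. Without costs or turnover, the optimal one-pass ratio is $1/2$. Feldman et al. (2023) proved the hardness. Hajiaghayi et al. (2026) attained $1/2-\varepsilon$ for a knapsack with memory independent of its capacity.

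Sliding windows have been studied without costs. Chen et al. (2016) gave a reduction to insertion-only streams. For a cardinality constraint, Epasto et al. (2017) obtained $1/3-\varepsilon$ with memory independent of $W$, and $1/2-\varepsilon$ with memory growing as $\sqrt W$. Wang et al. (2019) obtained about $1/4$ for a knapsack of light items. We know of no published impossibility bound below $1/2$ for the following problem:

$$\max\ u(x)-v(x)\quad\text{s.t.}\quad x\in\mathbb N^E,\quad x\le b,\quad \omega^Tx\le K,\quad \operatorname{supp}(x)\subseteq\text{the last }W\text{ arrivals}.\tag{1}$$

For algorithms that query only feasible teams, we make three contributions.

1. **A lower bound.** With $o(\min\{K,\sqrt W\})$ stored members, no fixed gain coefficient above $3/8$ is possible, whatever the cost coefficient (Theorem 1). In particular, $(3-\sqrt5)/2$ is out of reach.
2. **A matching algorithm.** Suppose teams have size at most $k$ and nonzero singleton gains lie in $[1,\Delta]$. Then $(3/8-\varepsilon,1)$ is attainable with $F(k,\varepsilon)\log(2\Delta)$ stored members, for a very large function $F$ (Theorem 2).
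3. **The role of the budget.** With $F'(K,\varepsilon)\log(2\Delta)$ stored members, $(2/5-\varepsilon,1)$ is attainable (Theorem 3).

Several ideas are borrowed. Hiding an element from feasible queries follows Norouzi-Fard et al. (2018). The storage model and branching on elements that resemble optimal ones come from Huang et al. (2020). Forgotten blocks appear in the window lower bounds of Cohen-Addad et al. (2016). Hajiaghayi et al. (2026) use finely spaced weights in a lower bound for non-monotone objectives, and Ramsey's theorem in a memory bound. Our pruning rule resembles smooth histograms (Braverman and Ostrovsky, 2007). Lemma 5 uses non-oblivious local search (Filmus and Ward, 2014) with a truncation of the potential of Hart and Mas-Colell (1989).

## 2. Preliminaries

The gain $u$ is normalized, monotone and DR-submodular. The cost $v$ is linear and non-negative. Each member $e$ arrives once, together with $b(e)$, $v(e)$ and a positive integer weight $\omega(e)$. A member is *present* while it is among the last $W$ arrivals. A team is *feasible* if it satisfies (1) at the current time.

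An algorithm with memory $\mu$ retains at most $\mu$ members between arrivals and cannot recover a discarded member. It may query or output only feasible teams formed from retained members and the arriving one. Its computation and its other data are unrestricted. It has ratio $(\alpha,\beta)$ if, on every stream fixed in advance and at every time, its output $x$ satisfies

$$\mathbb E[u(x)-v(x)]\ge\alpha u(x^*)-\beta v(x^*)\quad\text{for every feasible }x^*.$$

Replace each member $e$ by $\min\{b(e),\lfloor K/\omega(e)\rfloor\}$ identical *units*. Then $u$ induces a monotone submodular set function $f$ on units. Write $f(Y|S)=f(Y\cup S)-f(S)$ and $S+e=S\cup\{e\}$. For all sets $Y,R,S$,

$$f(Y|S)\le f(R|S)+f(Y|R\cup S)\le f(R|S)+\sum_{y\in Y}f(y|R).\tag{2}$$

## 3. A lower bound for the difference between a DR-submodular function and a linear function

Fix a positive integer $m$ with $K\ge20m$ and $W\ge m(2m+1)$. Set $b\equiv1$ and $v\equiv0$. Choose $J,I,I'$ independently and uniformly from $\{1,\dots,m\}$. A *filler* is a member with weight $K$ and no gain. The stream has four parts.

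1. There are $m$ segments. Segment $j$ consists of $m+1$ fillers followed by $m$ *light* members of weight $w_j=\lfloor K/3\rfloor+2j$.
2. Fillers follow until $W+(J-1)(2m+1)$ members have arrived.
3. Then come $m$ *heavy* members of weight $K-w_J-1$.
4. The *last* member has weight $1$.

Let $\xi$ be the $I$-th light member of segment $J$, and let $\zeta$ be the $I'$-th heavy member. Take a basis $z_1,\dots,z_8$ of $\mathbb R^8$. Assign subspaces as follows, where $p$ is the member's position in the stream.

| Member | Subspace |
|---|---|
| $\xi$ | $\langle z_4,z_5\rangle$ |
| Other light members of segments $j\le J$ | $\langle z_1,\ z_4+pz_5\rangle$ |
| Light members of segments $j>J$ | $\langle z_1,\ z_2+pz_3\rangle$ |
| $\zeta$ | $\langle z_6,z_7,z_8\rangle$ |
| Other heavy members, and the last member | $\langle z_1,z_2,z_3\rangle$ |
| Fillers | $\{0\}$ |

The gain of a set is the dimension of the sum of its subspaces. This function is monotone and submodular.

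**Lemma 1:** Feasible teams have at most three members. Segments before $J$ have departed when the first heavy member arrives. A heavy member cannot share a feasible team with another heavy member, or with a light member of a segment after $J$. At the end, the optimum is $8$.

**Proof:** Since $K\ge20m$, we have $K/3<w_j<K/2-1$, and heavy members weigh more than $K/2$. A heavy member and a light member of segment $j$ together weigh $K-1+2(j-J)$. This proves the claims about feasible teams.

After part 2, the window begins at the start of segment $J$. The remaining $m+1$ arrivals remove only the fillers of that segment. So $\xi$, $\zeta$ and the last member are present at the end. They have total weight $K$ and span $\mathbb R^8$. ∎

**Theorem 1:** Let $K\ge20m$ and $W\ge m(2m+1)$. If a randomized algorithm with memory $\mu$ and feasible queries has ratio $(\alpha,\beta)$, then

$$\alpha\le\frac38+\frac{2\mu}{m}.$$

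This holds even for zero costs, teams of at most three members, and singleton gains in $\{0,2,3\}$.

**Proof:** Fix the algorithm's random bits. The *reference instance* has the same arrivals and weights as above. In it, every light member receives $\langle z_1,z_2+pz_3\rangle$, and every heavy member and the last member receive $\langle z_1,z_2,z_3\rangle$.

The run on the reference instance is independent of $I$ and $I'$. During part 1 it is also independent of $J$. Hence each of the following events has probability at most $\mu/m$ in that run:

- $\xi$ is retained at the end of segment $J$;
- a light member of segment $J$ is retained at the end of part 1;
- $\zeta$ is retained at the end of part 3.

Suppose none occurs. We show by induction on the queries that the real run coincides with the reference run.

During parts 1 and 2, a feasible query with nonzero gain consists of one or two light members. In the reference instance these have gain $2$ and $3$, respectively. The same is true in the real instance, except for $\xi$ paired with a light member of a later segment. That pair is never available, because $\xi$ has been discarded.

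During parts 3 and 4, every available light member belongs to a segment after $J$. In part 3, a heavy member can therefore be queried only alone, and its gain is $3$ in both instances. In part 4, $\zeta$ has been discarded, so every available member has the same subspace in both instances.

Thus the runs coincide. All members available at the end lie in $\langle z_1,z_2,z_3\rangle$, so the output has gain at most $3$.

The gain never exceeds $8$, so its expectation is at most $3+15\mu/m$. Average over the random bits and then fix the worst $J,I,I'$. By Lemma 1, $8\alpha\le3+15\mu/m$. ∎

Taking $m$ as large as permitted gives the memory bound $\Omega(\varepsilon\min\{K,\sqrt W\})$ for the coefficient $3/8+\varepsilon$.

## 4. Maximizing the difference with memory independent of the budget

Assume that every feasible team has at most $k$ units and that $u(\chi_e)\in\{0\}\cup[1,\Delta]$, with $k$ and $\Delta$ known. A unit is *small* if it weighs at most $K/(k+1)$, and *large* otherwise. At most $k$ small units are present, since any $k+1$ of them would form a feasible team. We store them all.

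Large units are processed separately at each scale $V\in\{1,2,4,\dots,2^{\lceil\log_2(k\Delta)\rceil}\}$. Put $\eta=V/N$ and $h=k(N+3)$, where the integer $N=N(k,\varepsilon)$ is fixed later. Scale $V$ reads the large units with $f(e)\le V$ and $v(e)\le V$, one per *step*.

Let $\hat\omega(e)$ be $\omega(e)$ rounded up to a multiple of $K/(6k(k+1))$. Note that $K$, $K/2$ and $K/3$ are such multiples. The *class* of $e$ is $(\hat\omega(e),\lfloor v(e)/\eta\rfloor)$.

We work with lists of units, allowing repetitions. Weights and costs of lists count repetitions, while $f$ is applied to the underlying set. A list is *safe* if its rounded weight is at most $K$. The *signature* of a list records the class at each position, and $\lfloor f(X)/\eta\rfloor$ for each set of positions forming a safe sublist $X$.

A *tree* is a prefix-closed family of lists, called nodes, with lengths at most $h$ and distinct signatures. Its *shape* is its set of signatures. The number of nodes and the number of possible shapes are bounded in terms of $k$ and $N$. In two trees of equal shape, nodes with equal signatures are *mirrors* of each other, as are their corresponding entries.

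To *offer* $e$ to a tree, add $(X,e)$ for every existing node $X$ of length below $h$ for which this signature is new. Afterwards each such $X$ has a child $(X,e')$ with the signature of $(X,e)$, because a signature determines the signatures of all prefixes. We call $e'$ the *copy of $e$ at $X$*. The tree *absorbs* $e$ if the offer changes nothing.

**Algorithm 1. Window algorithm at scale $V$**

The algorithm keeps a sequence of records, oldest first. Record $i$ holds its starting step $t_i$, a working tree $T_i$, the step $\ell_i$ at which $T_i$ last changed, and an answer tree $U_i$.

```
When a member departs, drop all records started by its units.
At step t, with unit e:
  append a record with start t whose trees contain only the empty list;
  offer e to every T_i and every U_i;
  while some i ≤ j-2 satisfy ℓ_i ≤ t_{j-2} and shape(T_i) = shape(T_j) do
    if T_j absorbs every unit of T_i then
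      U_j ← a duplicate of T_j;  delete record j-1;
    else
      choose a unit d of T_i that T_j does not absorb;
      T_i ← the result of offering d to a duplicate of T_j;
    end if
  end while
```

Each scale proposes the most profitable feasible set formed from the small units and the units of its $U_1$, if it has a record. We output the best proposal.

**Lemma 2:** Algorithm 1 makes only feasible queries. Its number of records is bounded in terms of $k$ and $N$.

**Proof:** Both trees of record $i$ contain only units read at step $t_i$ or later, so these units are present. Signatures require only safe sublists. Hence all queries are feasible. Every change to a working tree strictly enlarges its shape, so the loop terminates.

Consider the records existing after some step. Colour the pair $i<l$ by the shape that $T_i$ had at the end of step $t_l$. If there are sufficiently many records, Ramsey's theorem gives five, $i<i'<i''<j<l$, all of whose pairs have the same colour.

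At the end of step $t_l$, the trees $T_i$ and $T_j$ then had equal shapes, and $T_i$ had not changed since step $t_{i'}$. The record two places before $j$ started no earlier than $t_{i'}$. So the loop condition still held, a contradiction. ∎

**Lemma 3:** Suppose some present unit has been read at scale $V$. There are a step $t^*$ and trees $\mathcal D,\mathcal A$ of equal shape such that:

1. $\mathcal D$ absorbs every present unit read by step $t^*$;
2. $\mathcal A$ absorbs every unit of $\mathcal D$;
3. $U_1$ results from $\mathcal A$ by offering, in order, the units read after step $t^*$.

**Proof:** Give a record created at step $t$ the range $\{t\}$. When the loop deletes record $j-1$, add its range to that of record $j$. The ranges are consecutive intervals ending at the steps $t_j$, so the first record's range contains the step of the oldest present unit read at this scale.

We maintain the three claims for every record, with claim 1 applied to all units read from the beginning of its range through step $t^*$. For a new record, take $t^*=t-1$ and two trivial trees.

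When record $j-1$ is deleted, take $t^*=t$ and let $\mathcal D,\mathcal A$ be the current $T_i,T_j$. The new range begins at $t_{j-2}+1>\ell_i$. Every unit read since then was offered to $T_i$ without changing it, which gives claim 1. Claims 2 and 3 follow from the algorithm. ∎

The tree $\mathcal D$ may contain departed units. It is used only in the analysis.

Fix a feasible set $O$, and let $P\ge0$ be the profit of the output. We may assume $f(O)>0$ and $v(O)\le f(O)$, since otherwise the desired guarantee is trivial. Choose the scale with $f(O)\le V<2f(O)$, and put

$$Q=P+v(O).$$

Write $a\preceq a'$ if $a\le a'+C_k\eta$, where $C_k$ depends only on $k$. Each estimate below combines a number of such relations bounded in terms of $k$.

Let $Z$ be the small units of $O$ and $L=\{o_1,\dots,o_r\}$ its large units, with $v_i=v(o_i)$. If $r=0$, then $O$ is stored and $f(O)\le Q$, so assume $r\ge1$. The units $o_1,\dots,o_n$ read by step $t^*$ are *early* and form the set $L_0$. The others are *late* and are indexed in arrival order.

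If $S$ is a list of units of $U_1$ with $\omega(S)\le\omega(L)$, then $S\cup Z$ is feasible. Therefore

$$f(O)\le f(S\cup Z)+f(L|S)\le P+v(S)+v(Z)+f(L|S).\tag{3}$$

Call a list *short* if it has at most $r-1$ entries and they have the classes of distinct units of $L$. Rounding adds less than $K/(k+1)$ to the total weight of those units, while an omitted unit weighs more than this. So a short list has rounded weight at most $\omega(L)$, and is safe. For a short list $S$ from $U_1$, inequality (3) gives

$$f(O)\preceq Q+f(L|S).\tag{4}$$

**Lemma 4:** Let $X$ be a sublist of a node of length at most $k(N+1)$.

(a) Suppose $(X,e)$ is safe. Then $f(X+e)\preceq P+v(X)+v(e)$ in each of these situations:

- the node is in $\mathcal D$ and $e$ is early;
- the node is in $\mathcal A$ and $e$ is a unit of $\mathcal D$;
- $e$ is late and the node is in the answer tree before $e$ is offered.

(b) Let $Y=(y_1,\dots,y_p)$ be late units in arrival order. Suppose the node is in the answer tree before $y_1$ is offered, and $(X,Y)$ is short. Then there are units $y'_j$ of $U_1$, with the classes of the $y_j$, such that

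$$f\bigl(Y\mid X\cup\{y'_1,\dots,y'_{p-1}\}\bigr)\preceq Q-f(X).$$

**Proof:** For (a), replace $e$ by its copy at the node. In the first situation, also pass to the mirror. This gives a safe list from $U_1$ with the same classes and the same gain up to $\eta$. Its profit is at most $P$.

For (b), extend the node successively by the copies $y'_1,\dots,y'_p$. Each extension exists before the next unit is offered. The left side is at most

$$\sum_{j}f\bigl(y_j\mid X\cup\{y'_1,\dots,y'_{j-1}\}\bigr)\preceq f(X\cup\{y'_1,\dots,y'_p\})-f(X)\preceq Q-f(X).\qquad∎$$

A *tuple* is a list $X=(x_1,\dots,x_n)$ in which $x_i$ has the class of $o_i$. We also regard $L_0$ as a tuple. For a uniformly random permutation $\pi$ of $\{1,\dots,n\}$, put $X[l]=\{x_{\pi(1)},\dots,x_{\pi(l)}\}$. Define

$$g_l(X)=\mathbb E f(X[l])\quad(l\le n),\qquad \sigma_l(Y|X)=\mathbb E f(y_{\pi(n)}|X[l])\quad(l<n).$$

By submodularity, $\sigma_l(Y|X)$ is non-increasing in $l$. Also $\sigma_l(X|X)=g_{l+1}(X)-g_l(X)$.

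**Lemma 5:** Let $1\le q\le\min\{n,r-1\}$. Some node of $\mathcal D$ of length at most $k(N+1)$ contains the entries of a tuple $D$ whose mirror $A$ satisfies, with $g=g_q(A)$,

$$\sum_{l<q}\sigma_l(L_0|D)\preceq g,\qquad\sum_{l<q}\sigma_l(D|A)\preceq g,\qquad g\preceq Q.\tag{5}$$

Moreover, for every set $S$,

$$f(L_0|S)\preceq\frac nq\,g+\frac q{2n}\sum_{i=1}^nf(d_i|S).\tag{6}$$

**Proof:** Let $\Psi(X)=\sum_{l=1}^qg_l(X)/l$, so that $0\le\Psi\le kV$. If $X^i$ is obtained by replacing $x_i$ with $y_i$, then

$$\sum_{i=1}^n\bigl(\Psi(X^i)-\Psi(X)\bigr)=\sum_{l<q}\sigma_l(Y|X)-g_q(X).\tag{7}$$

Indeed, position $i$ is selected in $X[l]$ with probability $l/n$. So the $l$-th term of $\Psi$ contributes $\sigma_{l-1}(Y|X)-\sigma_{l-1}(X|X)$, and the second terms telescope.

Start at the node of $\mathcal D$ formed by successive copies of $o_1,\dots,o_n$, and let $D$ consist of its entries. Suppose a child of the current node ends in a unit that can replace an entry of $D$ of the same class and raise $\Psi$ by more than $\eta$. Then move to that child and make the replacement. This happens at most $kN$ times.

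At the final node, each early $o_i$ has a copy, so replacing $d_i$ with $o_i$ raises $\Psi$ by an amount $\preceq0$. At the mirror node, each $d_i$ has a copy, and the mirror of that child is a child of the final node. So replacing $a_i$ with $d_i$ also raises $\Psi$ by an amount $\preceq0$. All sets used in these comparisons are short. Equation (7) now gives the first two bounds in (5). The third holds because $A[q]$ is short.

Write $\sigma_l=\sigma_l(L_0|D)$. Apply (2) with $R=D[l]$. When position $i$ is selected, omit it from the conditioning set of $o_i$. Taking expectations, and omitting terms with coefficient zero, gives

$$f(L_0|S)\le\frac ln\sum_if(d_i|S)+(n-l)\sigma_l+l\sigma_{l-1}.\tag{8}$$

Average over $l=0,\dots,q$. If $q<n$, then $\sigma_q\preceq g/q$ by (5). Hence the $\sigma$ terms contribute

$$\frac{(n+1)\sum_{l<q}\sigma_l+(n-q)\sigma_q}{q+1}\preceq\frac nq\,g,$$

which proves (6). ∎

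If $q+1\le\min\{n,r-1\}$, Lemma 4(a) gives $\sigma_q(Y|A)\preceq Q-g$ for every tuple $Y$ of units of $\mathcal D$. Let $A'$ consist of $q+1$ uniformly chosen positions of $A$. For each $i$, we can select from $A'$ a uniformly distributed set of $q$ positions other than $i$. Together with (5), this yields

$$\frac1n\sum_i\mathbb Ef(y_i|A')\preceq Q-g,\qquad \frac1n\sum_i\mathbb Ef(d_i|A')\preceq\min\Bigl\{\frac gq,\ Q-g\Bigr\}.\tag{9}$$

**Lemma 6:** We have $f(O)\preceq\frac83Q$.

**Proof:** For an early unit $o$, its *first copies* are its copy $d$ at the root of $\mathcal D$ and the mirror $a$ of $d$. For a late unit, let $d=a$ be its copy at the root of the answer tree. Both have gain within $\eta$ of $f(o)$.

*Case 1: $r\le2$.* Lemma 4(a) gives $f(o)\preceq P+v(o)$ for every $o\in L$. If $r=1$, inequality (3) with $S=\emptyset$ suffices.

If $r=2$, let $o$ be the lighter unit, $o'$ the other, and $d,a$ the first copies of $o$. Two units of the class of $o$ form a safe list. By (2) and Lemma 4(a),

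$$3f(o|a)\le2f(o)+f(o|d)+f(d|a)\preceq f(\{d,o\})+f(\{a,d\})\preceq2(P+2v(o)).$$

For late $o$, either pair may reduce to one stored unit, in which case its bound is immediate. Now (3) with $S=(a)$ gives

$$f(O)\preceq\tfrac83P+\tfrac73v(o)+v(o')+v(Z)\le\tfrac83Q.$$

*Case 2: $r\ge3$ and $n<r$.* By (4), it suffices to find a short $S$ with $f(L|S)\preceq\frac53Q$.

Suppose $n\le1$, and put $s=f(o_1)$. Lemma 4(b), with $X$ empty and $Y=(o_2,\dots,o_r)$, gives a short $S$ with $f(L|S)\preceq Q+s$. Alternatively, let $a_1$ be the stored first copy of $o_1$, and use $X=(a_1)$ and $Y=(o_3,\dots,o_r)$. Since $f(o_1)+f(o_2|a_1)\preceq Q$, this gives a short $S$ with $f(L|S)\preceq2Q-s$. The smaller bound is at most $\frac32Q$.

Suppose $n=2$, with $f(o_1)\ge f(o_2)=s$, and let $d_i,a_i$ be the first copies. Apply Lemma 4(b) to $X=(a_1)$ and all late units. Let $S$ consist of $a_1$, $a_2$ and the copies of all but the last late unit. This list is short, and the late units contribute $\preceq Q-f(o_1)$. Hence $f(L|S)\preceq Q+s$. By (2), we also have

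$$f(L_0|S)\le f(o_1|d_2)+f(o_2|d_1)+f(d_1|a_2)+f(d_2|a_1)\preceq4(Q-s).$$

So $f(L|S)\preceq\min\{Q+s,\ 5(Q-s)\}\le\frac53Q$.

Suppose $n\ge3$. Apply Lemma 5 with $q=n-1$. Apply Lemma 4(b) to all late units and the best $q$ positions of $A$, whose gain is at least $g$. Let $S$ consist of $A$ and the copies of all but the last late unit. This list is short. By (6) and (9),

$$f(L|S)\preceq Q+\frac gq+\frac q2\min\Bigl\{\frac gq,\ Q-g\Bigr\}.$$

On $0\le g\le Q$, the right side is largest at $g=qQ/(q+1)$ or at $g=Q$. Its values there are $\frac{3q+4}{2q+2}Q$ and $\frac{q+1}qQ$. Both are at most $\frac53Q$, since $q\ge2$.

*Case 3: $n=r\ge4$.* Apply Lemma 5 with $q=r-2$. The random list $A'$ is short, so it suffices to show $\mathbb Ef(L|A')\preceq\frac53Q$. By (6) and (9),

$$\mathbb Ef(L|A')\preceq\frac{q+2}q\,g+\frac q2\min\Bigl\{\frac gq,\ Q-g\Bigr\}.$$

At the same two values of $g$, this equals $\frac{3q+4}{2q+2}Q$ and $\frac{q+2}qQ$. This settles $r\ge5$.

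For $r=4$, combine (8) for $l=0$ and $l=1$ with weights $\frac13$ and $\frac23$. The $\sigma$ terms sum to $2(\sigma_0+\sigma_1)$, so

$$\mathbb Ef(L|A')\preceq2g+\tfrac23(Q-g).$$

Next take a second tuple from Lemma 5, with parameter $3$, and keep $A'$ and $g$ unchanged. For this tuple, combine (8) for $l=0$ and $l=2$ with weights $\frac13$ and $\frac23$. The $\sigma$ terms sum to $\frac43(\sigma_0+\sigma_1+\sigma_2)\preceq\frac43Q$. The first bound in (9) gives

$$\mathbb Ef(L|A')\preceq\tfrac43Q+\tfrac43(Q-g).$$

The mean of the two right sides is $\frac53Q$.

*Case 4: $n=r=3$.* Relabel so that $\omega(o_1)\ge\omega(o_2)\ge\omega(o_3)$.

First suppose $\omega(o_1)\le K/2$, so every pair from these classes is safe. Choose $i\in\{1,2\}$ maximizing $s=f(o_i)$, and let $d,a$ be its first copies. We have $f(L|a)\le f(d|a)+\sum_jf(o_j|d)$. Lemma 4(a) and (3) give

$$f(O)\preceq5P-4s+6v_i+v(O).\tag{10}$$

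Now let $(d,d')$ be the node of $\mathcal D$ formed by two successive copies of $o_3$, and let $S$ be its mirror. Then $\omega(S)\le\hat\omega(o_2)+\hat\omega(o_3)\le\omega(L)$. Three units of the class of $o_3$ form a safe list, so

$$2f(o_3|S)\le f(o_3)+f(o_3|d)+f(d|S)\preceq f(S+d)\preceq P+3v_3.$$

By (3),

$$f(O)\preceq\tfrac32P+2s+\tfrac72v_3+v(Z).\tag{11}$$

One third of (10) plus two thirds of (11) gives

$$f(O)\preceq\tfrac83P+\tfrac13v(O)+2v_i+\tfrac73v_3+\tfrac23v(Z)\le\tfrac83Q.$$

Finally suppose $\omega(o_1)>K/2$. Write $\{i,j\}=\{2,3\}$ with $s=f(o_i)\ge f(o_j)$. Let $(d,d')$ consist of successive copies of $o_i$ and $o_j$ in $\mathcal D$, and let $S$ be its mirror, which is short. The list $(S,d)$ is safe, because $2\omega(o_i)+\omega(o_j)<K-\omega(o_j)$ and rounding adds less than $\omega(o_j)$. By (2),

$$f(L|S)\le f(d|S)+f(o_i)+f(o_j|d)+f(o_1|d)\preceq f(S+d)+f(o_1|d).$$

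Lemma 4(a) and (3) give

$$f(O)\preceq3P-s+v_1+4v_i+2v_j+v(Z).$$

Taking $S=\emptyset$ in (3) instead gives $f(O)\preceq2P+2s+v_1+v(Z)$. Combining these with weights $\frac23$ and $\frac13$ yields

$$f(O)\preceq\tfrac83P+v_1+\tfrac83v_i+\tfrac43v_j+v(Z)\le\tfrac83Q.\qquad∎$$

**Theorem 2:** Suppose feasible teams have at most $k$ units and nonzero singleton gains lie in $[1,\Delta]$, with $k$ and $\Delta$ known. For every $\varepsilon>0$, Problem (1) has a deterministic algorithm with feasible queries, ratio $(3/8-\varepsilon,1)$ and memory $F(k,\varepsilon)\log(2\Delta)$. For $k\ge3$ and $\Delta\ge3$, no algorithm with feasible queries and memory independent of $K$ and $W$ has gain coefficient above $3/8$.

**Proof:** Lemma 6 gives $P\ge\frac38f(O)-v(O)-C_k\eta$, and $\eta<2f(O)/N$. Choose $N\ge2C_k/\varepsilon$. Lemma 2 bounds the memory at each of the $O(\log(2k\Delta))$ scales. The last claim follows from Theorem 1 as $m\to\infty$. ∎

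## 5. Maximizing the difference with memory depending on the budget

Theorem 1 uses more distinct weights than the algorithm can store members. The next result shows that some such condition is necessary.

**Theorem 3:** Suppose nonzero singleton gains lie in $[1,\Delta]$, with $\Delta$ known. Problem (1) has a deterministic algorithm with feasible queries, ratio $(2/5-\varepsilon,1)$ and memory $F'(K,\varepsilon)\log(2\Delta)$.

**Proof:** Run Algorithm 1 with $k=K$ and $\hat\omega=\omega$, treating every unit as large. There are only $K$ weights, so Lemmas 2 and 3 still hold. No weight is lost to rounding. Hence short lists may now have $r$ entries, and (4) and Lemmas 4 and 5 hold with this definition, including for $q=n$.

If $n\ge1$, take $q=n$. Then (5) and (6) give

$$f(L_0|A)\preceq g+\tfrac n2\,\sigma_{n-1}(D|A)\preceq\tfrac32g.$$

If $n=0$, take $A$ empty and $g=0$. By Lemma 4(b) with $X=A$, the late units contribute $\preceq Q-g$. Now (4) gives $f(O)\preceq2Q+g/2\preceq\frac52Q$. Choose $N$ as before. ∎

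## 6. Conclusions

For sliding windows and feasible queries, $3/8$ is the exact limit on the gain coefficient when memory is independent of the budget and the window. Teams of three members with zero costs already force this limit. Larger teams, repeated selections and linear costs do not lower it. The coefficient $(3-\sqrt5)/2$ lies strictly between this limit and the value $2/5$ available with memory depending on the budget.

## 7. Research limitations and future work

First, $F$ and $F'$ come from enumeration and Ramsey's theorem, so the algorithms establish what is possible but are not practical. Attaining $3/8$ with memory polynomial in $k$ remains open. Second, Theorem 1 does not cover memory of order $K\log K$, which Tan et al. (2026) allow. Third, its proof uses the ban on querying departed members as well as the ban on querying teams over budget. We have not determined the optimal coefficient for stronger oracles, or for members who leave in arbitrary order.
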